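# Using Value-Added in Regressions When Teachers Are Not Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected standard errors of Deeb (2021) for regressions on estimated value added (VA) require independent teachers. Teachers, however, share school, district and neighborhood shocks, and the researcher may not know who shares which. I construct confidence intervals that allow unknown dependence of this kind, together with serial dependence within teachers, in a panel with a fixed number of years $T$. They rest on a new inequality that extends the Bakirov–Székely theorem for the $t$-test to correlated normal variables. With $J$ teachers, each linked to boundedly many others, the intervals have length of order $J^{-1/2}$ whenever $T\ge3$. Their root mean squared length, relative to the estimator's true standard deviation, attains an exact minimax bound. When $T=2$, no valid interval attains the rate $J^{-1/2}$ uniformly, even over distributions with independent teachers.

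## 1 Introduction

Many studies measure the long-run impact of teachers by regressing adult outcomes on estimated value added (VA), following Chetty et al. (2014). Deeb (2021, Theorem 1) derives the asymptotic distribution of the resulting coefficient and a standard error that accounts for every estimation step. That theorem treats teachers as independent and identically distributed. This rules out a flu outbreak in one school, a change in a district's curriculum, or spillovers between classrooms. In this paper, I remove that assumption without asking the researcher to specify which teachers are dependent.

The starting point is to split the estimating equation into one sum for each year. The variances of these sums depend on the unknown links between teachers. Their covariances do not, provided that no two years serve as instruments for each other. I show that estimating the covariances is enough for inference.

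I obtain four results. First, I prove that Student's critical value controls size for correlated normal variables with unequal variances, once their absolute covariances are added to the usual sum of squares. This holds for any number of variables and any level up to 5%.

Second, I use this inequality to build confidence sets for the effect of VA. Deeb's sampling model is the special case with no shared shocks. Each teacher may be linked to $o(J^{1/4})$ others in general, and to $o(J)$ others when the links inflate the variance proportionally.

Third, I find the exact cost of not knowing the links. With $T\ge3$ years, no valid procedure improves, in the worst case, on replacing the normal critical value by the $t_{T-1}$ critical value. The proposed interval attains this bound.

Finally, I show that three years are necessary. Two years identify the effect of VA, but they do not support valid root-$J$ intervals.

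These results bear on three literatures. The first studies regressions on VA. Since Deeb (2021), Chen et al. (2025) have compared shrinkage with classical measurement-error corrections, Xie (2025) has given conditions for unadjusted inference, and Huang (2026) has treated nonlinear moments. All work with independent units. Kolesár et al. (2026) allow clustering in leave-out quadratic forms, but require many known clusters.

The second concerns clustered inference. Ibragimov and Müller (2010) use the theorem of Bakirov and Székely (2006) to justify a $t$-test on a few group estimates, as in Fama and MacBeth (1973). They need the estimates to be asymptotically independent, as do Canay et al. (2017). Yearly estimates from the same teachers generally are not. My variance formula is a modification of the two-way formula of Cameron et al. (2011). The theory I know for that formula lets both cluster counts grow (MacKinnon et al., 2021; Menzel, 2021), whereas here one of them is fixed. Discarding terms of a quadratic statistic to simplify its distribution also has precedents, such as Kim and Ramdas (2024).

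The third concerns dependence of unknown form. Leung (2022) obtains valid tests at a rate slower than the parametric one, and Kojevnikov and Song (2023) prove impossibility results for large clusters. Here, the panel structure restores the parametric rate.

Section 2 develops the procedure, Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in Appendix A.

## 2 Using Value Added as an Explanatory Variable

### 2.1 Setup

There are $J$ teachers, each observed for $T$ years. Limits are taken as $J\to\infty$, with $T$ and the number of covariates fixed. The distribution may change with $J$. Write $\bar{\mathbb E}[\cdot]=J^{-1}\sum_j\mathbb E[\cdot]$.

Let $R_{jt}$, $Y_{jt}$ and $X_{jt}$ be the class averages of test scores, long-run outcomes and controls. Write

$$R_{jt}=X_{jt}'\beta_0+u_{jt},\qquad Y_{jt}=X_{jt}'\beta_0^Y+v_{jt}.$$

The coefficients are those of population regressions with teacher fixed effects. That is, $\bar{\mathbb E}[\ddot X_j'u_j]=\bar{\mathbb E}[\ddot X_j'v_j]=0$, where $u_j$ and $v_j$ stack the years and $\ddot X_j$ stacks the controls in deviations from teacher means.

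The researcher may also partial out covariates $Q_{jt}$ separately in each year. These could be absent, a constant, or all the controls. With coefficients $\gamma_t$ on them, define

$$e_{jt}=v_{jt}-\kappa_0u_{jt}-Q_{jt}'\gamma_t .$$

The parameter of interest is $\kappa_0$. In Deeb's model, $u_{jt}=\mu_{jt}+\epsilon_{jt}$ and $v_{jt}=\kappa_0\mu_{jt}+\eta_{jt}$, where $\mu_{jt}$ is VA. There is no $Q_{jt}$, so $e_{jt}=\eta_{jt}-\kappa_0\epsilon_{jt}$.

**Assumption 1.** There are mutually independent random elements $\xi_j$, one for each teacher, and $U_{tg}$, any number for each year, such that:

1. $(R_{jt},Y_{jt},X_{jt},Q_{jt})$ is a function, which may vary with $j$ and $t$, of $\xi_j$ and $(U_{tg})_{g\in\mathcal G_{jt}}$, for a nonrandom set $\mathcal G_{jt}$.
2. Each teacher is linked to at most $D$ teachers, where $j$ and $l$ are linked if $j=l$ or $\mathcal G_{jt}\cap\mathcal G_{lt}\neq\emptyset$ for some $t$.

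The functions, the sets $\mathcal G_{jt}$ and the bound $D$ are all unknown. Shocks may overlap, enter nonlinearly, and reach different teachers in different years. The element $\xi_j$ allows arbitrary serial dependence within a teacher. Since distributions vary with $j$, teachers with high expected VA may be concentrated in particular groups.

### 2.2 Identification

Let $U_t$ collect the shocks of year $t$, let $U$ collect all shocks, and let $U_{-t}$ omit year $t$.

**Assumption 2.** For all $j$ and all $s\ne t$:

1. $\mathbb E[u_{js}e_{jt}\mid U_{-t}]=0$ and $\mathbb E[Q_{jt}e_{jt}\mid U_{-t}]=0$.
2. One of the following holds throughout the sample:
   - (a) $\mathbb E[\ddot X_j'u_j\mid U]=\mathbb E[\ddot X_j'v_j\mid U]=0$;
   - (b) $Q_{jt}$ includes $X_{jt}$, and $\mathbb E[X_{js}e_{jt}]=0$.

Point 1 makes other years' residual scores valid instruments for $u_{jt}$. They identify $\kappa_0$ whenever they are relevant. With no shared shocks and no $Q_{jt}$, points 1 and 2(a) follow from Deeb's Assumptions 1 and 2.

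Point 2(b) is meant for controls that move with the shocks, such as school-year means. It asks for exogenous controls, and in exchange allows their fluctuations to be correlated with drift in VA.

### 2.3 Estimation and Inference

#### 2.3.1 One-Way Value-Added Measures

Let $\hat u_{jt}=R_{jt}-X_{jt}'\hat\beta$ and $\hat v_{jt}=Y_{jt}-X_{jt}'\hat\beta^Y$, using the fixed-effects estimates. The VA measure for year $t$ is

$$\hat z_{jt}=\sum_{s\ne t}\hat a_{ts}\hat u_{js}.$$

I call the weights **one-way** if, for each pair of years, one of $\hat a_{ts}$ and $\hat a_{st}$ is set to zero in advance. A simple choice is *cyclic*: place the years on a circle and give equal weight to the $\lfloor (T-1)/2\rfloor$ years preceding $t$. The permitted weights can also be estimated by least squares.

Let $\check z_{jt}$ be the residual from regressing $\hat z_{jt}$ on $Q_{jt}$ within year $t$. The estimating equation for that year, at a candidate value $k$, is

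$$Z_t(k)=\sum_j\check z_{jt}(\hat v_{jt}-k\hat u_{jt}).$$

Let $a_{ts}$ be the population weights, with the same zeros. Let $\tilde z_{jt}=\sum_sa_{ts}u_{js}-Q_{jt}'\pi_t$, where $\pi_t$ solves $\bar{\mathbb E}[Q_{jt}\tilde z_{jt}]=0$. With $W=\bar{\mathbb E}[\ddot X_j'\ddot X_j]$, teacher $j$'s first-order contribution to $Z_t(\kappa_0)$ is

$$\psi_{jt}=\tilde z_{jt}e_{jt}-\bar{\mathbb E}\Big[e_{jt}\sum_sa_{ts}X_{js}\Big]'W^{-1}\ddot X_j'u_j-\bar{\mathbb E}[\tilde z_{jt}X_{jt}]'W^{-1}\ddot X_j'(v_j-\kappa_0u_j).\tag{1}$$

The last two terms are Deeb's first-step corrections, written year by year. Put $\psi_j=(\psi_{j1},\dots,\psi_{jT})'$, $V=\operatorname{Var}(\sum_j\psi_j)$ and $\sigma^2=\operatorname{tr}V$.

**Assumption 3.**

1. The eighth moments of $(X_{jt},Q_{jt},u_{jt},v_{jt})$ are uniformly bounded, as are $\kappa_0$ and $\gamma_t$. The eigenvalues of $W$ and $\bar{\mathbb E}[Q_{jt}Q_{jt}']$ are bounded away from zero.
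2. The weights are one-way, the $a_{ts}$ are nonrandom and bounded, and $\hat a_{ts}-a_{ts}=O_p(\sqrt{D/J})$.
3. $JD^2=o(\sigma^3)$.

The rate in point 2 holds for smooth functions of sample second moments. Point 3 holds if $\sigma^2/J$ is bounded away from zero and $D=o(J^{1/4})$. It also holds if $\sigma^2$ is of order $JD$ and $D=o(J)$. For i.i.d. teachers from a fixed distribution, four moments suffice in point 1.

**Result 1.** *Under Assumptions 1–3, $V_{st}=\sum_j\mathbb E[\psi_{js}\psi_{jt}]$ for every $s\neq t$.*

The one-way restriction is needed here. Suppose two teachers share an additive shock of variance one each year, with loading $b_u$ in $u$ and $b_e$ in $e$. Then $\mathbb E[u_{jt}e_{js}\,u_{ls}e_{lt}]=b_u^2b_e^2$. This term enters the variance under the usual leave-year-out weights. It involves different teachers and different outcome years, so even two-way clustering omits it.

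Let $\hat\psi_{jt}(k)$ be the sample analogue of (1). It uses $\hat u$, $\hat v$, $\hat a$, $\check z$, $k$ and sample averages, and replaces $e_{jt}$ by the residual from regressing $\hat v_{jt}-k\hat u_{jt}$ on $Q_{jt}$ within year $t$. Result 1 suggests estimating the total absolute covariance by

$$\hat C(k)=\sum_{s\ne t}\Big|\sum_j\hat\psi_{js}(k)\hat\psi_{jt}(k)\Big|,$$

where the outer sum runs over ordered pairs.

#### 2.3.2 A $t$-Inequality for Correlated Normal Variables

Let $t^*$ be the $1-\alpha/2$ quantile of Student's distribution with $T-1$ degrees of freedom.

**Theorem 1.** *Let $T\ge2$ and $0<\alpha\le0.05$. Let $Z\sim\mathcal N(0,V)$ in $\mathbb R^T$, with average $\bar Z$. If $\Delta$ is positive semidefinite and $V+\Delta$ is diagonal, then*

$$\mathbb P\Big(T(T-1)\bar Z^2>t^{*2}\Big[\sum_t(Z_t-\bar Z)^2+\operatorname{tr}\Delta\Big]\Big)\le\alpha.\tag{2}$$

*In particular, (2) holds for every $V$ with $\operatorname{tr}\Delta$ replaced by $\sum_{s\ne t}|V_{st}|$.*

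The case $\Delta=0$ is due to Bakirov and Székely (2006). Equality holds when $V=I$ and $\Delta=0$, so the critical value cannot be lowered.

For intuition, adding independent $\mathcal N(0,\Delta)$ noise to $Z$ would make its coordinates independent. The proof shows that adding only the noise's expected sum of squares to the denominator is at least as conservative.

#### 2.3.3 Confidence Sets

Following Anderson and Rubin (1949), I invert the test:

$$\mathcal C=\Big\{k:\ T(T-1)\bar Z(k)^2\le t^{*2}\Big[\sum_t\big(Z_t(k)-\bar Z(k)\big)^2+\hat C(k)\Big]\Big\}.$$

There is also a version based on a standard error. Call the weights **normalized** if $J^{-1}\sum_j\check z_{jt}\hat u_{jt}=1$ in every year. Rescaling the weights to achieve this preserves point 2 of Assumption 3 when each $\bar{\mathbb E}[\tilde z_{jt}u_{jt}]$ is bounded away from zero. Every year must then have an instrument, which requires $T\ge3$. Define

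$$\hat\kappa_t=\frac1J\sum_j\check z_{jt}\hat v_{jt},\qquad \bar\kappa=\frac1T\sum_t\hat\kappa_t,\qquad \hat s^2=\frac{\sum_t(\hat\kappa_t-\bar\kappa)^2+\hat C(\bar\kappa)/J^2}{T(T-1)}.$$

Thus $\hat\kappa_t$ is the instrumental variables estimate for year $t$. The asymptotic variance of $\bar\kappa$ is $s_J^2=\mathbf 1'V\mathbf 1/(JT)^2$. The following is the main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\alpha\le0.05$.*

1. *$\liminf\mathbb P(\kappa_0\in\mathcal C)\ge1-\alpha$.*
2. *If the weights are normalized, then*
$$\liminf\mathbb P\big(|\bar\kappa-\kappa_0|\le t^*\hat s\big)\ge1-\alpha\qquad\text{and}\qquad\hat s=O_p\big(\sqrt{D/J}\big).$$
3. *If in addition $V_{st}\ge0$ for all $s\ne t$, then $(\bar\kappa-\kappa_0)/s_J\rightsquigarrow\mathcal N(0,1)$, and $\hat s^2$ is asymptotically unbiased:*
$$\lim_{M\to\infty}\limsup_{J\to\infty}\big|\mathbb E\min(\hat s^2/s_J^2,M)-1\big|=0.$$

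Point 1 does not require relevant instruments. Points 2 and 3 show that the interval adapts to the actual amount of dependence, although neither $D$ nor the links enter its construction.

The cost under independence is moderate. Suppose there are no controls, VA is constant over time, and the errors are i.i.d. across teacher-years and independent of VA. With equal normalized weights on $m$ years,

$$\operatorname{Var}(\psi_{jt})=\sigma_e^2(\sigma_\mu^2+\sigma_\epsilon^2/m)/\sigma_\mu^4 .$$

For odd $T$, cyclic weights have $m=(T-1)/2$ and give uncorrelated years. Leave-year-out weights have $m=T-1$ and give nonnegatively correlated years. If $T=7$ and $\sigma_\epsilon=\sigma_\mu$, the variance therefore rises by at most a factor of $8/7$. Including the larger critical value, the 95% interval is at most 34% longer than Deeb's in root mean square.

## 3 Efficiency and the Number of Years

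The lower bounds already hold in a simple random-effects model with unobserved groups. There is no $X_{jt}$, and $Q_{jt}=1$. Let $\mathcal P_J$ contain the distributions

$$R_{jt}=r_t+\mu_j+\epsilon_{jt}+b_1f_{t,g(j,t)},\qquad Y_{jt}=y_t+\kappa_0\mu_j+\eta_{jt}+(b_2+b_3\mu_j)f_{t,g(j,t)},$$

subject to the following conditions:

- The $\mu_j$, the pairs $(\epsilon_{jt},\eta_{jt})$ and the standard normal shocks $f_{tg}$ are mutually independent.
- The $\mu_j$ are i.i.d., either centered normal or symmetric two-point, with variance in $[1/2,2]$.
- The pairs are centered normal. Their covariance matrix depends only on $t$ and has eigenvalues in $[1/2,2]$.
- The constants $r_t,y_t,\kappa_0,b_1,b_2,b_3$ lie in $[-2,2]$.
- The nonrandom labels $g(j,t)$ form groups of at most $J^{1/5}$ teachers.

Every sequence in $\mathcal P_J$ satisfies Assumptions 1 and 2. For $T\ge3$, use normalized cyclic weights. Assumption 3 then holds, because $D\le TJ^{1/5}$ and the classroom errors keep $\sigma^2/J$ away from zero. Moreover $V$ is diagonal: given $\mu_j$, the years are independent, and for each pair $s\ne t$ one of $e_{js},e_{jt}$ has mean zero given the other three factors of $\psi_{js}\psi_{jt}$.

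Call a sequence of possibly randomized confidence sets $\mathcal C_J$ **honest** if $\liminf_J\inf_{\mathcal P_J}\mathbb P(\kappa_0\in\mathcal C_J)\ge1-\alpha$. Write $|\mathcal C_J|$ for Lebesgue measure, and define

$$\mathcal R=\lim_{M\to\infty}\liminf_{J\to\infty}\sup_{\mathcal P_J}\mathbb E\min\big(|\mathcal C_J|^2/s_J^2,\,M\big).$$

**Theorem 3.** *Let $T\ge3$ and $\alpha\le0.05$.*

1. *Every honest sequence has $\mathcal R\ge(2t^*)^2$.*
2. *The interval $\bar\kappa\pm t^*\hat s$ is honest and has $\mathcal R=(2t^*)^2$.*
3. *If $|\mathcal C_J|=O_p(J^{-1/2})$ uniformly over $\mathcal P_J$, then $\inf_{\mathcal P_J}\mathbb P(\kappa_0\in\mathcal C_J)\to0$.*

A researcher who knew $s_J$ could use the normal critical value. The price of not knowing the dependence is thus exactly the ratio of the two critical values. At the 5% level it is 2.20 for three years, 1.31 for six and 1.15 for ten. Point 3 applies to teacher-clustered intervals, whose length is of order $J^{-1/2}$ whatever the links.

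With two years the situation changes. Let $\mathcal P_J^0\subset\mathcal P_J$ be the subclass with normal VA and $b_1=b_2=b_3=0$, in which teachers are i.i.d.

**Theorem 4.** *Let $T=2$. For every honest sequence and every finite $M$,*

$$\liminf_{J\to\infty}\ \sup_{\mathcal P_J^0}\mathbb P\big(\sqrt J\,|\mathcal C_J|>M\big)\ge1-\alpha .$$

The reason is that the group shocks of the two years have a small chance correlation. To the researcher, it looks like a change in $\kappa_0$, and there is no other pair of years with which to compare it.

## 4 Conclusion

Inference on the effect of VA does not require independent teachers or known clusters. With at least three years, one-way VA measures and an adjusted $t$-statistic give valid intervals with the best possible worst-case critical value. With two years, no valid procedure uniformly retains the parametric rate.

Some limits remain. Shared shocks must be independent across years, and I prove Theorem 1 only for levels up to 5%. Theorem 3 measures length relative to the standard deviation of $\bar\kappa$. It does not say that one-way weights minimize variance at every distribution.

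## A Proofs

I use two published results.

**(BS)** If $Z_1,\dots,Z_T$ are independent centered normal variables with arbitrary variances, $T\ge2$ and $\alpha\le2\Phi(-\sqrt3)\approx0.083$, then (2) holds with $\Delta=0$. See Bakirov and Székely (2006) and Ibragimov and Müller (2010, Theorem 1).

**(CLT)** Let centered variables $x_j$ have a dependency graph whose neighborhoods, including the vertex itself, have size at most $D$. Let $\varsigma^2=\operatorname{Var}(\sum_jx_j)$. The Wasserstein distance from $\sum_jx_j/\varsigma$ to $\mathcal N(0,1)$ is at most an absolute constant times

$$\frac{D^2}{\varsigma^3}\sum_j\mathbb E|x_j|^3+\frac{D^{3/2}}{\varsigma^2}\Big(\sum_j\mathbb Ex_j^4\Big)^{1/2}.$$

See Ross (2011, Section 3.2).

### A.1 Proof of Result 1

Under point 2(a) of Assumption 2, the last two terms of (1) have mean zero given $U$. Under point 2(b), their coefficients are zero. In either case,

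$$\mathbb E[\psi_{jt}\mid U]=\sum_rh_{jt}^r,$$

where $h_{jt}^r=a_{tr}\mathbb E[u_{jr}e_{jt}\mid U]$ for $r\ne t$ and $h_{jt}^t=-\pi_t'\mathbb E[Q_{jt}e_{jt}\mid U]$. By Assumption 1, $h_{jt}^r$ is a function of $(U_r,U_t)$. By Assumption 2, $\mathbb E[h_{jt}^r\mid U_{-t}]=0$. In particular, $\mathbb E\psi_{jt}=0$.

Take $j\ne l$ and $s\ne t$. Teachers are independent given $U$, so

$$\mathbb E[\psi_{js}\psi_{lt}]=\sum_{r,r'}\mathbb E[h_{js}^rh_{lt}^{r'}].$$

If $r\ne t$, the first factor is a function of $U_{-t}$, and the expectation is zero. The same holds, by symmetry, if $r'\ne s$. The remaining term is proportional to $a_{st}a_{ts}=0$. **Q.E.D.**

### A.2 Proof of Theorem 1

I interpolate between covariance matrices, as in Slepian (1962). The eigenvalue representation of the rejection probability is the one used by Bakirov and Székely (2006) and Müller and Watson (2022).

*Step 1: Reformulation.* Put

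$$c=\frac{Tt^{*2}}{T-1+t^{*2}}<T,\qquad B=\frac{\mathbf 1\mathbf 1'}{c}-I.$$

The event in (2) is $\{Z'BZ>\operatorname{tr}\Delta\}$. For $\alpha\le0.05$,

$$c\ge T-\tfrac12\quad\text{if }T\le3,\qquad c\ge3\quad\text{if }T\ge4.\tag{3}$$

The first bound follows from $t^*>4.3$. The second is equivalent to $t^{*2}\ge3(T-1)/(T-3)$, which the following table verifies.

| $T$ | 4 | 5 | 6 to 10 | at least 11 |
|---|---|---|---|---|
| Lower bound on $t^{*2}$ | 10.1 | 7.7 | 5.1 | 3.84 |
| Upper bound on $3(T-1)/(T-3)$ | 9 | 6 | 5 | 3.75 |

By (BS), I may assume $\Delta\ne0$. I may also assume that $V$ is positive definite. The general case follows by applying the result to $V+\varepsilon I$ and letting $\varepsilon\downarrow0$, since the event is open.

Let $\Lambda=V+\Delta$ and $V_\tau=V+\tau\Delta$. For $Z_\tau\sim\mathcal N(0,V_\tau)$, define

$$F(\tau)=\mathbb P\big(Z_\tau'BZ_\tau>(1-\tau)\operatorname{tr}\Delta\big).$$

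This function is continuous on $[0,1]$, and $F(1)\le\alpha$ by (BS). It suffices to show that $F'\ge0$ on $(0,1)$.

*Step 2: The derivative.* Fix $\tau\in(0,1)$. The matrix $B$ has one positive and $T-1$ negative eigenvalues. Hence, for an orthogonal $O$,

$$V_\tau^{1/2}BV_\tau^{1/2}=O\operatorname{diag}(\lambda_0,\dots,\lambda_{T-1})O',$$

with $\lambda_0>0$, $\lambda_i=-\lambda_0w_i$ and $w_1\ge\dots\ge w_{T-1}>0$. Let $N_0,\dots,N_{T-1}$ be independent standard normals, and set

$$b=\frac{(1-\tau)\operatorname{tr}\Delta}{\lambda_0}>0,\qquad \Upsilon=b+\sum_{i\ge1}w_iN_i^2 .$$

Then $F(\tau)=\mathbb P(N_0^2>\Upsilon)$. With $\varphi$ the $\chi_1^2$ density, define

$$m_0=\frac{\mathbb E[\Upsilon\varphi(\Upsilon)]}{\mathbb E\varphi(\Upsilon)},\qquad m_i=\frac{\mathbb E[N_i^2\varphi(\Upsilon)]}{\mathbb E\varphi(\Upsilon)}\ \ (i\ge1),\qquad p=\frac{\mathbb E\varphi(\Upsilon)}{\lambda_0}.$$

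Consider $\Pi=\mathbb P(\sum_{i\ge0}\lambda_iN_i^2>x)$ at $x=\lambda_0b$. Conditioning on $N_1,\dots,N_{T-1}$ gives $\partial\Pi/\partial x=-p$ and $\partial\Pi/\partial\lambda_i=pm_i$ for all $i\ge0$. Differentiation under the expectation is valid because $\Upsilon\ge b>0$.

Let $H=O'V_\tau^{-1/2}\Delta V_\tau^{-1/2}O$, which is positive semidefinite. In the coordinates $Z_\tau=V_\tau^{1/2}ON$, the derivative of the log density with respect to $\tau$ is $(N'HN-\operatorname{tr}H)/2$. The event is unchanged when any $N_i$ changes sign, so only the diagonal of $H$ contributes. Moreover, $(N_i^2-1)/2$ is the score for rescaling the variance of $N_i$, which is equivalent to rescaling $\lambda_i$. Adding the effect of the moving threshold,

$$F'(\tau)=p\Big[\operatorname{tr}\Delta+\sum_{i\ge0}H_{ii}\lambda_im_i\Big].$$

Let $m^*=\max_{i\ge1}m_i$. I show below that

$$m^*\le1\qquad\text{and}\qquad m_0\ge m^*.\tag{4}$$

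Given (4) and the signs of the $\lambda_i$,

$$\sum_{i\ge0}H_{ii}\lambda_im_i\ \ge\ m^*\sum_{i\ge0}H_{ii}\lambda_i\ =\ m^*\operatorname{tr}(\Delta B)\ \ge\ -\operatorname{tr}\Delta .$$

Thus (4) implies $F'(\tau)\ge0$.

*Step 3: Integration by parts.* Since $2\varphi'(y)=-(1+1/y)\varphi(y)$, Gaussian integration by parts gives, for $i\ge1$,

$$(1+w_i)m_i=1-\theta_i,\qquad \theta_i=\frac{\mathbb E[w_iN_i^2\varphi(\Upsilon)/\Upsilon]}{\mathbb E\varphi(\Upsilon)}.$$

The $\theta_i$ are nonnegative and sum to at most one. Hence $m^*\le1$. Writing $q(x)=x/(1+x)$, we also obtain

$$m_0=b+\sum_{i\ge1}w_im_i=b+\sum_{i\ge1}q(w_i)(1-\theta_i)\ \ge\ b+\sum_{i\ge1}q(w_i)-1.\tag{5}$$

*Step 4: The eigenvalues.* Let $x_1\ge\dots\ge x_T$ be the eigenvalues of $\Lambda/\lambda_0$, and $y_1\ge\dots\ge y_T$ those of $V_\tau/\lambda_0$. Because $\Lambda-V_\tau=(1-\tau)\Delta$ is positive semidefinite,

$$y_t\le x_t,\qquad\sum_t(x_t-y_t)=b.$$

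The matrix $-V_\tau^{1/2}BV_\tau^{1/2}$ is $V_\tau$ minus a positive semidefinite matrix of rank one. Interlacing therefore gives $w_i\ge y_{i+1}$.

The eigenvalue equation for $\lambda_0$ gives the first equality in

$$c=\mathbf 1'\big[I-\lambda_0(\lambda_0I+V_\tau)^{-1}\big]\mathbf 1\ \le\ \mathbf 1'\big[I-\lambda_0(\lambda_0I+\Lambda)^{-1}\big]\mathbf 1=\sum_tq(x_t).\tag{6}$$

The inequality uses $V_\tau\preceq\Lambda$, and the last equality uses the fact that $\Lambda$ is diagonal.

Suppose $T\ge4$. On $[0,\infty)$, the function $q$ is increasing, 1-Lipschitz and at most one. Therefore

$$\sum_{i\ge1}q(w_i)\ \ge\ \sum_tq(y_t)-1\ \ge\ c-b-1.$$

By (5) and (3), $m_0\ge c-2\ge1\ge m^*$.

Suppose $T\le3$. By (6) and (3), $q(x_T)\ge c-(T-1)\ge1/2$, so $x_T\ge1$. For every $i\ge1$, it follows that $b+w_i\ge b+y_T\ge x_T\ge1$. Since $m_i\le1$,

$$m_0\ge b+w_im_i\ge(b+w_i)m_i\ge m_i .$$

This proves (4), and hence (2).

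For the last claim, take $\Delta_{st}=-V_{st}$ for $s\ne t$ and $\Delta_{tt}=\sum_{s\neq t}|V_{st}|$. This matrix is diagonally dominant, so it is positive semidefinite. **Q.E.D.**

### A.3 Proof of Theorem 2

Let $\varepsilon_J=\sqrt{D/J}$. By Assumptions 1 and 3, an average over teachers of a product of at most four data components differs from its mean by $O_p(\varepsilon_J)$. Similarly, $\sigma^2=O(JD)$. Point 3 of Assumption 3 then implies

$$\varepsilon_J\to0,\qquad D=o(\sigma),\qquad\sqrt{JD}=o(\sigma^2).$$

*Step 1: Linearization.* Let $\delta=\hat\beta-\beta_0$ and $\delta^Y=\hat\beta^Y-\beta_0^Y$. Then

$$\delta=W^{-1}J^{-1}\sum_j\ddot X_j'u_j+O_p(\varepsilon_J^2),$$

and likewise for $\delta^Y$. Both are $O_p(\varepsilon_J)$. So is $\hat\pi_t-\pi_t$, where $\hat\pi_t$ is the coefficient from regressing $\hat z_{jt}$ on $Q_{jt}$. Since $\check z_{jt}$ is orthogonal to $Q_{jt}$ in the sample,

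$$Z_t(\kappa_0)=\sum_j\check z_{jt}\big[e_{jt}-X_{jt}'(\delta^Y-\kappa_0\delta)\big],$$

where

$$\check z_{jt}=\tilde z_{jt}+\sum_s(\hat a_{ts}-a_{ts})u_{js}-\sum_s\hat a_{ts}X_{js}'\delta-Q_{jt}'(\hat\pi_t-\pi_t).$$

The averages of $u_{js}e_{jt}$ for $s\ne t$ and of $Q_{jt}e_{jt}$ are $O_p(\varepsilon_J)$ by Assumption 2. Expanding the product gives

$$Z_t(\kappa_0)=\sum_j\psi_{jt}+O_p(J\varepsilon_J^2)=\sum_j\psi_{jt}+o_p(\sigma).$$

*Step 2: The covariances.* The quantity $J^{-1}\sum_j\hat\psi_{js}(k)\hat\psi_{jt}(k)$ is a fixed polynomial in estimated coefficients and in averages of degree at most four. If $k=\kappa_0+O_p(\varepsilon_J)$, each argument is within $O_p(\varepsilon_J)$ of its bounded population value. By Result 1,

$$\hat C(k)=\sum_{s\ne t}|V_{st}|+O_p(\sqrt{JD})=\sum_{s\ne t}|V_{st}|+o_p(\sigma^2).$$

*Step 3: The limit.* It suffices to consider subsequences along which $V/\sigma^2$ converges to some $V^\infty$, which has trace one. Fix $d\in\mathbb R^T$. If $d'V^\infty d>0$, apply (CLT) to $d'\psi_j$. Since $D\le J$, the bound is of order

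$$\frac{JD^2}{\sigma^3}+\Big(\frac{JD^2}{\sigma^3}\Big)^{2/3}\to0.$$

If $d'V^\infty d=0$, use Chebyshev's inequality. Hence $Z(\kappa_0)/\sigma\rightsquigarrow Z^\infty\sim\mathcal N(0,V^\infty)$.

For i.i.d. teachers from a fixed distribution, the ordinary law of large numbers and central limit theorem give the conclusions of Steps 2 and 3 under four moments.

*Step 4: Coverage.* Let $C^\infty=\sum_{s\ne t}|V^\infty_{st}|$. The polynomial $z'Bz-C^\infty$ does not vanish identically on the support of $Z^\infty$. If $C^\infty>0$, it is nonzero at the origin. If $C^\infty=0$, its mean is $1/c-1\ne0$. The boundary of the rejection event thus has probability zero, and Theorem 1 gives point 1.

With normalized weights, $Z_t(\kappa_0)=J(\hat\kappa_t-\kappa_0)$. Hence $\bar\kappa-\kappa_0=O_p(\varepsilon_J)$, and Step 2 applies at $k=\bar\kappa$. The event $|\bar\kappa-\kappa_0|\le t^*\hat s$ is the inequality defining $\mathcal C$ at $\kappa_0$, with $\hat C(\bar\kappa)$ in place of $\hat C(\kappa_0)$. Also $\hat s=O_p(\sigma/J)$. This proves point 2.

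If the covariances are nonnegative, then $\mathbf 1'V^\infty\mathbf 1=1+C^\infty\ge1$, which gives the normal limit. Furthermore,

$$\frac{\hat s^2}{s_J^2}\rightsquigarrow\frac{T}{T-1}\cdot\frac{\sum_t(Z_t^\infty-\bar Z^\infty)^2+C^\infty}{1+C^\infty}.$$

The sum of squares has mean $1-(1+C^\infty)/T$, so the limit has mean one. It is a nonnegative constant plus a positive semidefinite Gaussian quadratic form, so its variance is at most two. Truncation at $M$ therefore changes its mean by at most $3/M$, which proves point 3. **Q.E.D.**

### A.4 A Lemma on Unobserved Groups

Set $G=\lceil J^{5/6}\rceil$ and $n=J/G$. In both lower bounds, I assign teachers independently and uniformly to $G$ groups. By Chernoff's bound, all groups have size $n(1+o(1))\le J^{1/5}$ with probability tending to one. Honesty thus carries over to the mixture over assignments.

Under that mixture, teachers are i.i.d. given the shock values. The lemma approximates their distribution by a Hermite expansion, a device used for normal mixtures by Cai and Low (2011).

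**Lemma A.1.** *Let $\Sigma$ and $\Gamma$ be covariance matrices of fixed dimension. Suppose the eigenvalues of $\Sigma$ are bounded and bounded away from zero, and $\|\Gamma\|=O(n^{-2/5})$. Draw $x_1,\dots,x_G$ independently from $\mathcal N(0,\Gamma)$, with average $\bar x$ and $S=G^{-1}\sum_gx_gx_g'$. Given these draws, the total variation distance between the $J$-fold products of*

$$G^{-1}\sum_g\mathcal N(x_g,\Sigma)\qquad\text{and}\qquad\mathcal N(\bar x,\Sigma+S)$$

*tends to zero in probability.*

*Proof.* Change coordinates so that $\Sigma+\Gamma=I$ and $\Gamma=\operatorname{diag}(\rho_i^2)$. Write $x_{gi}=\rho_i\zeta_{gi}$, with $\zeta_g$ standard normal. Let $L$ and $L'$ be the densities of the two distributions relative to $\mathcal N(0,I)$, and take norms under that measure. Mehler's formula gives

$$L(y)=\sum_\nu\rho^\nu\Big(G^{-1}\sum_g\mathcal H_\nu(\zeta_g)\Big)\mathcal H_\nu(y),$$

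where the $\mathcal H_\nu$ are the orthonormal Hermite polynomials.

With $E=S-\Gamma$, the terms of degree at most two sum to

$$L_0(y)=1+\bar x'y+\tfrac12(y'Ey-\operatorname{tr}E).$$

The others satisfy $\mathbb E\|L-L_0\|_2^2=G^{-1}\sum_{|\nu|\ge3}\rho^{2\nu}=O(n^{-6/5}/G)=o(1/J)$.

Let $\iota=|\bar x|+\|E\|=O_p(G^{-1/2})$. A Taylor expansion of the $\mathcal N(\bar x,I+E)$ density gives $\|L'-L_0\|_2=O(\iota^2)$ and $\|L'-1\|_4=O(\iota)$ for small $\iota$. Considering separately the cases $L'\ge1/2$ and $L'<1/2$ shows that

$$(\sqrt L-\sqrt{L'})^2\le2(L-L')^2+16(L'-1)^4 .$$

The squared Hellinger distance is therefore $o_p(1/J)+O_p(G^{-2})=o_p(1/J)$. It is subadditive over products, which proves the claim. **Q.E.D.**

The lemma holds along every admissible sequence, and so holds uniformly. I also use the fact that changing a well-conditioned normal covariance matrix by $o(J^{-1/2})$ changes the law of $J$ draws by $o(1)$ in total variation.

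### A.5 Proof of Theorem 3

Point 2 follows by applying Theorem 2 along arbitrary sequences in $\mathcal P_J$.

*Step 1: Reduction to $T$ normal observations.* Let $\mu_j=\pm1$ with equal probabilities, and set $r_t=y_t=b_1=b_2=0$. Take $b_3=\omega/\sqrt n$, with $\omega\in[n^{1/10},n^{1/5}]$. Let $\epsilon_{jt}$ and $\eta_{jt}$ be independent, with variances $1$ and $1-b_3^2$. Draw the labels independently in each year.

When all groups have size $n(1+o(1))$, we have $V_{tt}=b_3^2Jn(1+o(1))+O(J)$. Hence, uniformly in $\omega$ and $|\kappa_0|\le1$,

$$s_J^2=(1+o(1))\,\tau^2/T,\qquad\tau^2=(\omega^2+1)/J .$$

Reveal the $\mu_j$ to the researcher. The variables

$$\mu_jY_{jt}=\kappa_0+\mu_j\eta_{jt}+b_3f_{t,g(j,t)}$$

are independent of all the $\mu_j$ and $R_{jt}$. Apply Lemma A.1 in each year, with $\Sigma=1-b_3^2$ and $\Gamma=b_3^2$. Here $\Sigma+S-1=O_p(b_3^2/\sqrt G)=o_p(J^{-1/2})$. Up to $o(1)$ in total variation, the variables for year $t$ are thus i.i.d. $\mathcal N(\kappa_0+\bar x_t,1)$ given $\bar x_t\sim\mathcal N(0,\omega^2/J)$.

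In this approximating model, the $T$ yearly averages are i.i.d. $\mathcal N(\kappa_0,\tau^2)$. Their mean and sample standard deviation are

$$\bar m=\kappa_0+\tau N/\sqrt T,\qquad d=\tau\chi,$$

where $N$ is standard normal and $(T-1)\chi^2$ is an independent $\chi^2_{T-1}$ variable. The rest of the data is independent of $(N,\chi)$, and its law is free of $(\kappa_0,\tau)$.

*Step 2: An almost invariant prior.* This step is the Hunt–Stein argument (Lehmann and Romano, 2005). Draw $(\kappa_0,\log\tau)$ uniformly from the product of $[-1,1]$ and the range of $\log\tau$. The length of that range diverges, while $\tau\to0$ uniformly over it.

For fixed $(N,\chi)$, the map $(\kappa_0,\log\tau)\mapsto(\bar m,\log d)$ has Jacobian one. Its image overlaps the prior rectangle in a fraction of the area that tends to one. Up to a further $o(1)$ in total variation, the data are therefore independent of $(N,\chi)$, with

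$$\kappa_0=\bar m-\frac{d}{\sqrt T}\,\frac N\chi,\qquad\tau=\frac d\chi .$$

Put $\ell=\sqrt T|\mathcal C_J|/d$ and $\Psi(\ell)=\mathbb P(|N/\chi|\le\ell/2)$. Student's density is symmetric and unimodal, so the average coverage is at most $\mathbb E\Psi(\ell)+o(1)$. If $|\mathcal C_J|=O_p(J^{-1/2})$, then $\ell\to0$ in probability because $\sqrt J\tau\to\infty$. This proves point 3.

*Step 3: The length bound.* The function $\Psi$ is concave and at most one, and $\Psi(2t^*)=1-\alpha$. With $\bar\ell=2t^*+\alpha/\Psi'(2t^*)$, it follows that

$$\Psi(\ell)\le1-\alpha+\Psi'(2t^*)\big[\min(\ell,\bar\ell)-2t^*\big].$$

Honesty thus forces $\mathbb E\min(\ell,\bar\ell)\ge2t^*-o(1)$.

Finally, $|\mathcal C_J|^2/(\tau^2/T)=\ell^2\chi^2$, and

$$\min(\ell^2\chi^2,M)\ge\min(\ell,\bar\ell)^2\min(\chi^2,M/\bar\ell^2).$$

By independence and Jensen's inequality, the average truncated loss is at least $(2t^*)^2\,\mathbb E\min(\chi^2,M/\bar\ell^2)-o(1)$. The supremum over $\mathcal P_J$ is at least this average, up to $o(1)$. Since $\mathbb E\chi^2=1$, letting $M\to\infty$ proves point 1. **Q.E.D.**

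### A.6 Proof of Theorem 4

*Step 1: Parameters.* Index the normal laws $P_\vartheta\in\mathcal P_J^0$ by a vector $\vartheta$. It contains the four means, the two within-year covariance matrices of $(R,Y)$, and

$$p=\operatorname{Cov}(R_{j1},R_{j2}),\qquad q=\operatorname{Cov}(R_{j1},Y_{j2})=\operatorname{Cov}(Y_{j1},R_{j2}).$$

Then $\kappa_0=q/p$ and $\operatorname{Cov}(Y_{j1},Y_{j2})=q^2/p$.

Draw $\vartheta$ uniformly from the following box. The means are within $0.1$ of zero, the within-year matrices are entrywise within $0.1$ of $\operatorname{diag}(2,1)$, $|p-1|\le0.1$, and $|q|\le J^{-1/4}$. For large $J$, all these laws belong to $\mathcal P_J^0$.

*Step 2: Adding group shocks.* Fix $h>0$. Add to $P_\vartheta$ shocks with loadings $b_1=n^{-1/5}$, $b_2=hn^{-3/10}$ and $b_3=0$, using the same random labels in both years. This leaves $\kappa_0$ unchanged. Define

$$x_g=(b_1f_{1g},\,b_2f_{1g},\,b_1f_{2g},\,b_2f_{2g})',\qquad m=G^{-1}\sum_gf_{1g}f_{2g}.$$

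By Lemma A.1, given the shocks, the data are within $o_p(1)$ in total variation of an i.i.d. normal sample. Its mean and covariance are those of $P_\vartheta$, increased by $\bar x$ and $S$.

Let $\vartheta'$ be the corresponding translate of $\vartheta$, so that $p'=p+b_1^2m$ and $q'=q+b_1b_2m$. The normal law just described differs from $P_{\vartheta'}$ only in $\operatorname{Cov}(Y_{j1},Y_{j2})$. The difference is

$$\frac{q^2}{p}+b_2^2m-\frac{q'^2}{p'}=\frac{mp\,(b_2-\kappa_0b_1)^2}{p'}=O_p\big(b_2^2/\sqrt G\big)=o_p(J^{-1/2}).$$

The data may therefore be treated as a sample from $P_{\vartheta'}$.

The translation $\vartheta'-\vartheta$ depends only on the shocks. In each coordinate it is of smaller order than the side of the box. Up to $o(1)$ in total variation, $\vartheta'$ is thus uniform on the box, and $\vartheta'$ and the data are jointly independent of $m$.

*Step 3: Coverage.* Given $\vartheta'$, the true coefficient is

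$$\kappa_0=\frac{q'-b_1b_2m}{p'-b_1^2m}.$$

For large $J$ and $|m|\le1$, this is monotone in $m$, with derivative at least $b_1b_2/2$ in absolute value. Also $\mathbb P(|m|>1)\to0$.

Given the first year's shocks, $m$ is centered normal with variance $G^{-2}\sum_gf_{1g}^2$. Since $\mathbb E[(\sum_gf_{1g}^2)^{-1}]=1/(G-2)$, its unconditional density is at most $\sqrt G$ for $G\ge3$. Hence, given $\vartheta'$ and the data, the probability that $\kappa_0\in\mathcal C_J$ is at most

$$\frac{2\sqrt G\,|\mathcal C_J|}{b_1b_2}+o(1)=\frac{2\sqrt J\,|\mathcal C_J|}{h}+o(1).$$

Honesty now implies

$$1-\alpha\le\liminf_{J\to\infty}\ \sup_{\mathcal P_J^0}\mathbb P\big(\sqrt J\,|\mathcal C_J|>M\big)+\frac{2M}{h}.$$

Letting $h\to\infty$ completes the proof. **Q.E.D.**
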